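\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb R}
\def\B{\mathcal B}
\def\E{{\bf E}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Clustering processes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples from stationary ergodic processes are to be grouped according to
the distribution that produced them. Ryabko (2010) proved that, when the
number of groups is known, farthest-point clustering with the empirical
distributional distance is almost surely correct for all sufficiently
long samples. We give a shorter proof, in which the distance between the
processes is never estimated. One term of the empirical distance keeps
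different distributions apart, and the identity $|a-b|=a+b-2\min(a,b)$
brings samples of the same distribution together. The running time is
also established by elementary means, with a correction concerning the
size of the partition cells.
\end{abstract}

\section{Introduction}
When the objects to be clustered are time series, there is an unambiguous
right answer: two series belong together exactly when they have the same
distribution. This formulation is due to Ryabko \cite{R10}. His main
result \cite[Theorem~1]{R10} is that, for jointly stationary ergodic data
and a known number of clusters, a simple algorithm almost surely finds
this answer once the samples are long enough, in time at most quadratic
in their length.

The proof in \cite{R10} rests on a lemma, going back to \cite{RR10},
which says that an empirical distance $\hat d$ between samples converges
to the distributional distance $d$ between processes \cite{Gray}. Both
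are series over infinitely many partitions, each with infinitely many
cells. To bound $|\hat d-d|$, one cuts off the list of partitions,
selects finitely many cells in each remaining partition, assigns an error
tolerance to each selected cell, and accounts for the true and the
empirical mass of everything discarded. The later treatments
\cite{KRMP,R19} also pass through the convergence of $\hat d$ to $d$. In
\cite{KRMP} the assumption is weakened to ergodicity of the marginals.
The monograph \cite[Section~2.2]{R19} streamlines its proofs by using a
distance whose cell weights are summable. The distance of \cite{R10} is
not of this form, and the passage to it is explained separately.

Our observation is that clustering needs no estimate of $|\hat d-d|$. Two
one-sided facts are enough: $\hat d$ stays away from $0$ across clusters,
and it tends to $0$ within a cluster. The first follows by keeping one
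term of the series. For the second, we express $\hat d$ through the
\emph{overlap} of the two empirical distributions. An upper bound on
$\hat d$ then becomes a lower bound on a series of non-negative terms,
and any finite part of that series provides one. In neither case is there
a remainder to control, and the whole analytic argument comes down to the
two displayed lines in the proof of Lemma~\ref{l:sep}.

The overlap identity is the classical device behind Scheff\'e's lemma
\cite{Sch}, though that lemma is not invoked. The remaining,
combinatorial, step is the same as in \cite{R10}: farthest-point
initialization \cite{Gon,KKZ} recovers clusters that are strictly
separated in the sense of \cite{BBV}. We include its proof, so that the
only substantial result quoted is the ergodic theorem.

For the running time, a second version of Ryabko's paper \cite{R10b}
appeals to suffix trees or arrays, and has an extra logarithmic factor.
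We obtain the original bound with a plain trie \cite{dlB}. One correction
is needed. The cells in \cite{R10} are defined to have side $1/l$, while
the complexity calculation there requires side $2^{-l}$, the choice made
in \cite{KRMP,R19}. We prove consistency for both choices, and the stated
worst-case complexity for side $2^{-l}$. For side $1/l$ we show why the
worst-case calculation fails, and prove that the algorithm's output can
nevertheless be obtained within the stated time, almost surely, for all
sufficiently long samples.

\section{Preliminaries}
Fix side lengths $h_1>h_2>\dots$ tending to $0$, for example $h_l=1/l$ or
$h_l=2^{-l}$. For $m,l\ge1$, let $B^{m,l}$ be the partition of $\R^m$
into the cubes $\prod_{i=1}^m[a_ih_l,(a_i+1)h_l)$, $a\in\mathbb Z^m$. Let
$\B$ be the countable set of all these cubes, and give $B\in B^{m,l}$ the
weight $w_B=2^{-m-l}$.

A process is a Borel probability measure $\rho$ on $\R^\infty$. For
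$B\subset\R^m$ write $\rho(B)$ for the probability that
$X_{1..m}=(X_1,\dots,X_m)$ lies in $B$. For a sample $\x=X_{1..n}$, let
$\nu(\x,B)$ be the fraction of its $n-m+1$ \emph{windows} $X_{t..t+m-1}$
that lie in $B$, with $\nu(\x,B)=0$ if $n<m$. Since each $B^{m,l}$ is a
partition and $\sum_{m,l}2^{-m-l}=1$,
\begin{equation}\label{e:mass}
 \sum_{B\in\B}w_B\,\rho(B)=1,\qquad \sum_{B\in\B}w_B\,\nu(\x,B)\le1 .
\end{equation}
If $X_1,X_2,\dots$ is generated by a stationary ergodic process $\rho$,
then by Birkhoff's ergodic theorem (see \cite{Gray}) and the countability
of $\B$, with probability~1
\begin{equation}\label{e:erg}
 \lim_{n\to\infty}\nu(X_{1..n},B)=\rho(B)\quad\text{for all }B\in\B .
\end{equation}
In \cite{R10} this convergence is taken as the definition of ergodicity.

\begin{definition}[empirical distributional distance \cite{R10}]
For samples $\x,\y$ put
\[
 \hat d(\x,\y)=\sum_{B\in\B}w_B\,|\nu(\x,B)-\nu(\y,B)| .
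\]
\end{definition}

\begin{lemma}[$\hat d$ separates distributions]\label{l:sep}
Let $\x$ and $\y$ be initial segments of two sequences that satisfy
\eqref{e:erg} with processes $\rho$ and $\rho'$ respectively, and let
both lengths tend to infinity. If $\rho=\rho'$ then $\hat d(\x,\y)\to0$.
If $\rho\ne\rho'$ then $\liminf\hat d(\x,\y)>0$.
\end{lemma}
\begin{proof}
Let $\rho=\rho'$. By the identity $|a-b|=a+b-2\min(a,b)$ and
\eqref{e:mass}, for every finite $F\subset\B$,
\[
 \hat d(\x,\y)\le2-2\sum_{B\in F}w_B\min\bigl(\nu(\x,B),\nu(\y,B)\bigr)
 \longrightarrow2-2\sum_{B\in F}w_B\,\rho(B).
\]
By \eqref{e:mass}, the infimum of the last expression over $F$ is $0$.

Let $\rho\ne\rho'$. Then $\rho(B)\ne\rho'(B)$ for some $B\in\B$. Indeed,
otherwise $X_{1..m}$ rounded down to multiples of $h_l$ would have the
same law under both processes, and, letting $l\to\infty$, so would
$X_{1..m}$, for every $m$. For this $B$,
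\[
 \hat d(\x,\y)\ge w_B|\nu(\x,B)-\nu(\y,B)|
 \longrightarrow w_B|\rho(B)-\rho'(B)|>0.\qedhere
\]
\end{proof}

\section{Main results}
The data are $N$ samples $\x_i=X^i_{1..n_i}$, $i=1..N$, which are initial
segments of random sequences defined on a common probability space. Let
$\rho_i$ be the distribution of the $i$th sequence. The \emph{target
clustering} $I$ is the partition of $\{1..N\}$ in which $i$ and $j$ share
a class if and only if $\rho_i=\rho_j$. Let $k$ be its number of classes,
$n=\min_in_i$ and $n_{\max}=\max_in_i$.

\begin{definition}[asymptotic consistency \cite{R10}]
An algorithm is \emph{strongly asymptotically consistent} if, with
probability~1, there is an $n_0$ such that it outputs $I$ whenever
$n\ge n_0$. It is \emph{weakly asymptotically consistent} if the
probability that it outputs $I$ tends to~$1$ as $n\to\infty$.
\end{definition}

\subsection{Known number of clusters}
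The following is Algorithm~1 of \cite{R10}. Ties are broken arbitrarily.

\begin{quote}
{\bf Algorithm 1.} Input: $k$ and $\x_1,\dots,\x_N$.
\begin{enumerate}
\item Put $c_1=1$. For $j=2..k$, let $c_j$ be an index $i$ maximizing
 $\min_{t<j}\hat d(\x_i,\x_{c_t})$.
\item Assign each sample to the nearest, in $\hat d$, of the
 \emph{centres} $\x_{c_1},\dots,\x_{c_k}$. Output the resulting
 partition.
\end{enumerate}
\end{quote}

In complexity bounds, arithmetic operations, comparisons and integer
parts have unit cost. Let $s_{\min}$ be the least non-zero distance
between two observations from different samples, replaced by $1/2$ if it
is larger or undefined. Let $L$ be the least $l$ with $h_l\le s_{\min}$.
The next proposition is used only for the running time.

\begin{proposition}[cost of $\hat d$]\label{p:cost}
For any two of the samples, $\x$ and $\y$, the value $\hat d(\x,\y)$ can
be found exactly in $O(n_{\max}^2L)$ operations.
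\end{proposition}
\begin{proof}
Write $\hat d=\sum_l2^{-l}S_l$, where
$S_l=\sum_m2^{-m}\sum_{B\in B^{m,l}}|\nu(\x,B)-\nu(\y,B)|$.
For $l\ge L$, a window of $\x$ and a window of $\y$ in the same cube are
equal. So a cube contains either windows of only one sample, or only
copies of one vector. In both cases $|\nu(\x,B)-\nu(\y,B)|$ is the sum of
$|\nu(\x,\{u\})-\nu(\y,\{u\})|$ over the distinct windows $u\in B$. Hence
$S_l=S_L$ for $l\ge L$, and $\hat d=\sum_{l\le L}2^{-l}S_l+2^{-L}S_L$.

To find $S_l$, replace each observation $X$ by $\lfloor X/h_l\rfloor$.
Insert the at most $2n_{\max}$ suffixes of the two resulting strings into
a trie (a tree of their prefixes), keeping the children of each node in
an unsorted list. At each node, count the suffixes of either string that
reach it. The nodes of depth $m$ are the occupied cubes of $B^{m,l}$, and
the counters are the numbers of windows in them, so one traversal gives
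$S_l$. An insertion makes at most $n_{\max}$ downward steps. It also
rejects fewer than $2n_{\max}$ children in total, because the rejected
children head disjoint subtrees, each containing the end of an earlier
suffix. Thus $S_l$ costs $O(n_{\max}^2)$.
\end{proof}

\begin{theorem}[Ryabko]\label{t:main}
Suppose that each $\rho_i$ is stationary ergodic, as is the case when the
joint distribution of the samples is. Given the correct $k$, Algorithm~1
is strongly asymptotically consistent. It evaluates $\hat d$ at most $kN$
times and takes $O(kNn_{\max}^2L)$ operations; for $h_l=2^{-l}$ this is
$O(kNn_{\max}^2\log s_{\min}^{-1})$.
\end{theorem}
\begin{proof}
With probability~1, all $N$ sequences satisfy \eqref{e:erg}. There are
finitely many pairs of samples, so Lemma~\ref{l:sep} gives a $\delta>0$
such that, for all large $n$,
\begin{equation}\label{e:sep}
 \hat d(\x_i,\x_j)\le\delta
 \iff i\text{ and }j\text{ are in the same class}.
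\end{equation}
While fewer than $k$ centres have been chosen, some class has no centre.
By \eqref{e:sep}, the samples farther than $\delta$ from all chosen
centres are exactly those in such classes, so the next centre is one of
them. The $k$ centres therefore represent the $k$ classes. By
\eqref{e:sep} again, each sample is nearest to the centre of its own
class, and the output is~$I$.

Only the $kN$ distances between samples and centres are used. If each
sample stores its distance to the nearest centre chosen so far, the
remaining work is $O(kN)$. Proposition~\ref{p:cost} gives the total, and
$L=\lceil\log_2s_{\min}^{-1}\rceil$ when $h_l=2^{-l}$.
\end{proof}

This completes the proof of the main theorem. The rest of the section is
supplementary.

\medskip
\noindent{\bf Complexity and precision for side $1/l$.}
For $h_l=1/l$ we have $L=\lceil s_{\min}^{-1}\rceil$, and the sums $S_l$
need not stabilize after $\log s_{\min}^{-1}$ levels, as is asserted in
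\cite{R10}. Take the one-point samples $\x=(\frac12-\frac1{4q})$ and
$\y=(\frac12)$, with $q$ a positive integer. They share a cell exactly
when $l$ is odd and $l<2q$, so
\[
 \hat d(\x,\y)=1-\sum_{j=1}^q2^{1-2j}.
\]
In binary this is $0.0101\ldots011$, with $2q-1=1/(2s_{\min})-1$ digits
after the point. So the exact distance cannot even be written out in
$O(\log s_{\min}^{-1})$ bits, and we claim no worst-case logarithmic
bound for these cells. However, exact distances are eventually
unnecessary. Truncating the series, as proposed in \cite{R10}, and
checking the result gives the following.

\begin{proposition}\label{p:fast}
For either choice of $h_l$, there is a procedure that returns the output
of Algorithm~1 on every input and that, under the assumptions of
Theorem~\ref{t:main}, almost surely takes
$O(kNn_{\max}\log^4n_{\max})$ operations for all large $n$. This is
within the bound $O(kNn_{\max}^2\log s_{\min}^{-1})$.
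\end{proposition}
\begin{proof}
Assume $k\ge2$, the case $k=1$ being trivial. Let
$J=\lceil\log_2(n_{\max}+1)\rceil$, and let $\check d$ be the part of the
series $\hat d$ with $m,l\le J$. Then
$\check d\le\hat d\le\check d+2^{2-J}$. Sorting the rounded windows for
each pair $(m,l)$ gives $\check d$ in $O(n_{\max}J^4)$ operations.

Run Algorithm~1 with $\check d$. Let $r$ be $2^{2-J}$ plus the largest
$\check d$-distance from a sample to its centre, and let
$R=\min_{s\ne t}\check d(\x_{c_s},\x_{c_t})$. Suppose $R>4r$. Then the
partition found has $k$ classes, and the triangle inequality gives
$\hat d\le2r$ within them and $\hat d\ge R-2r>2r$ across them. So this
partition satisfies \eqref{e:sep} with $\delta=2r$. By the argument
following \eqref{e:sep}, it is the output of Algorithm~1, and we return
it. If $R\le4r$, run Algorithm~1 with $\hat d$.

Since $2^{2-J}\to0$, Lemma~\ref{l:sep} holds for $\check d$ too. Hence,
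almost surely, the first run eventually finds $I$, with $r\to0$ and
$\liminf R>0$, and the second run is not needed for large $n$.
\end{proof}

\subsection{Unknown number of clusters}
A companion result \cite[Theorem~2]{R10} shows that knowledge of $k$ can
be traded for a known bound on the mixing rate. We record a short route
to this conclusion by a standard second-moment calculation. Our error
bound differs from the one stated there, which we do not reprove.

Let the processes be stationary and $[0,1]$-valued. The mixing
coefficient $\alpha(t)$ of a process is the supremum of
$|P(A\cap A')-P(A)P(A')|$ over $s\ge1$, $A\in\sigma(X_1,\dots,X_s)$ and
$A'\in\sigma(X_{s+t},X_{s+t+1},\dots)$. Assume that $\alpha(t)\le\alpha_t$
for each $\rho_i$, where $\alpha_t\to0$ is known, and put
\[
 v_{m,n}=\frac4n\Bigl(m+\sum_{t=1}^n\alpha_t\Bigr),\qquad
 r_n=\sum_{m,l}2^{-m-l}\min\bigl\{2,\,(1+1/h_l)^m\sqrt{v_{m,n}}\bigr\}.
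\]
Since $v_{m,n}\to0$ for each $m$, dominated convergence gives $r_n\to0$.
Let $\Delta$ be the least value of $\sum_Bw_B|\rho_i(B)-\rho_j(B)|$ over
$\rho_i\ne\rho_j$, with $\Delta=\infty$ if $k=1$. The proof of
Lemma~\ref{l:sep} shows that $\Delta>0$.

{\bf Algorithm 2} joins $i$ and $j$ whenever $\hat d(\x_i,\x_j)\le\delta$,
and outputs the connected components.

\begin{theorem}
If $0<\delta<\Delta/2$, then Algorithm~2 errs with probability at most
$2Nr_n/\delta$. In particular, with $\delta=\sqrt{r_n}$ it is weakly
asymptotically consistent.
\end{theorem}
\begin{proof}
Let $e_i=\sum_Bw_B|\nu(\x_i,B)-\rho_i(B)|$. If all $e_i\le\delta/2$, the
triangle inequality gives \eqref{e:sep}, and the output is $I$. By
Markov's inequality and the union bound, it remains to show that
$\E e_i\le r_n$.

Let $B\in B^{m,l}$ and $m\le n/2$. Then $\nu(\x_i,B)$ is an average of
$u\ge\lceil n/2\rceil$ indicators of mean $\rho_i(B)$. Their covariance
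at lag $t$ is at most $1$ for $t<m$, and at most $\alpha(t-m+1)$ for
$t\ge m$. Therefore
\[
 \E|\nu(\x_i,B)-\rho_i(B)|^2
 \le\frac2u\Bigl(m+\sum_{t=1}^u\alpha(t)\Bigr)\le v_{m,n}.
\]
For the last step, replace $u$ by $\lceil n/2\rceil$: the middle
expression is non-increasing in $u$, because $\alpha$ is non-increasing.
For $m>n/2$ the bound $v_{m,n}$ is trivial. Finally, at most
$(1+1/h_l)^m$ cubes of $B^{m,l}$ meet $[0,1]^m$, and the deviations over
one partition sum to at most $2$. Summing gives $\E e_i\le r_n$.
\end{proof}

\section{Conclusion}
Consistency with a known number of clusters follows from three facts: the
cubes determine the process, their frequencies converge, and their
weighted probabilities sum to one. Nothing else about the cells or the
weights enters the argument. It therefore applies to any countable family
of countable partitions that determines the process, with any positive
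weights on the partitions that sum to one. The geometry of the cells
matters only for the cost of computing the distance and, when $k$ is
unknown, for the choice of the threshold.

\end{document}
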